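# Nearly Tight Regret Bounds for Monitoring Dependent Processes with Polynomial Trends under a Pooled Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kosolwattana, Wang and Lin (2023) monitor $M$ of $N$ dependent processes in each of $T$ cycles and state a regret bound of order $\sqrt T\ln T$. As future work, they propose distributing the total budget freely over the cycles. We determine how much of the guarantee can survive this extension. Suppose that the mean health conditions are $[0,1]$-valued polynomials in time of fixed degree $d\ge2$, spanned by at most $K$ canonical models and observed with standard Gaussian noise. For all $K\ge3$, $1\le M\le N/2$ and $T\ge1$, we find the minimax regret against the best allocation of $MT$ visits, up to logarithmic factors. For quadratic trends it is the smaller of $MT$ and
$$\sqrt{MNT}+\min\{MT^{6/7},\,M^{3/5}N^{2/5}T^{4/5}\}+\min\{M^{9/13}N^{2/13}T^{11/13},\,M^{3/10}N^{1/2}T^{4/5}\}.$$
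Regret of order $\sqrt T\ln T$ is impossible even for $K=1$. The matching policy prices each visit using a multilevel random panel and needs no rank assumption.

## 1. Introduction

Consider $N$ patients whose health changes over $T$ cycles, and a clinic that can afford $MT$ visits. The clinic wants to see patients when their conditions are most severe. Kosolwattana et al. (2023) model each patient as a combination of $K$ canonical models, which are quadratic in time in their experiments. Their CL-UCB algorithm makes exactly $M$ visits per cycle. They close by proposing to allocate the total budget across cycles dynamically. We call this a *pooled budget*.

Pooling changes what must be learned. Under a fixed capacity, it suffices to rank the units today. Under a pooled budget, a visit today competes with visits far in the future, so early observations must be extrapolated. Forecasting also consumes the budget, because a unit that will become severe may be healthy, and wasteful to visit, when its forecast is needed.

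For bounded polynomial trends of fixed degree $d\ge2$, Gaussian noise and $M\le N/2$, our contributions are the following.

- **Lower bounds.** Every policy has worst-case regret $\Omega(T^{2d/(2d+1)})$, even with one canonical model. Populations with two and three canonical models give larger bounds when visits are scarce. For $d=2$, these have exponents $6/7$ and $11/13$.
- **A matching policy.** For $K\ge3$, one policy attains the lower bounds up to logarithms, jointly in $N$, $M$ and $T$. It also does so for $K=2$ when $M\ge\sqrt N$.
- **A limit on collaboration.** This policy ignores the rank. In these cases, low rank improves the worst-case regret by at most logarithmic factors and a constant depending on $d$.

Section 2 reviews earlier work. Section 3 presents the model, the policy and the regret bounds. Section 4 describes the hard populations, and Section 5 concludes. Proofs are in the Appendices.

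## 2. Literature Review

Section 2.1 covers learning under a total budget, Section 2.2 covers bandits with trends, and Section 2.3 credits the techniques that we borrow.

### 2.1. Bandits with Knapsacks

Square-root regret under a total budget is attainable in stationary environments (Badanidiyuru et al. 2013). In adversarial environments, the choice between spending and saving forces linear regret (Immorlica et al. 2019). Work between these extremes limits the non-stationarity (Liu et al. 2022) or restricts the benchmark's spending (Braverman et al. 2025, Stradi et al. 2025). Other work supplies information about the future, as demand predictions (Lyu and Cheung 2023) or samples (Feng et al. 2026).

Lyu and Cheung are closest to us in this group. They relate regret to forecast error and treat linearly growing demand, but their demand is always observed and their rewards per unit of demand have stationary means. In our problem the rewards themselves drift by a constant amount, the benchmark is unrestricted, and every observation is paid for.

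### 2.2. Bandits with Trends

Amichay and Mansour (2025) prove a $\widetilde\Theta(T^{4/5}N^{3/5})$ rate for $N$ rested arms whose means rise linearly with the number of pulls. Their lower bound also rests on the slow accumulation of information about a trend. They make one pull per round and have no budget to pace. Our units evolve whether or not they are visited. We know of no earlier minimax characterization of the pooled problem.

### 2.3. Techniques

We charge each decision against the offline value function, as in the compensated coupling of Vera and Banerjee (2021). Our panel uses multilevel Monte Carlo (Giles 2008) with random levels (Rhee and Glynn 2015). One lower bound uses moment-matching priors (Lepski et al. 1999, Cai and Low 2011). The new ingredients are the hard populations, the analysis of the price, and a panel whose size depends on the shape of each trend.

## 3. Method

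### 3.1. Problem Statement

Fix $d\ge2$ and integers $1\le M\le N/2$ and $T\ge1$. Let $\phi(s)=(1,s,\dots,s^d)^\top$. Unit $i$ has an unknown trend $f_i(s)=\phi(s)^\top\beta_i$, with $0\le f_i\le1$ on $[0,1]$. As in the collaborative model, $\beta_i=Qc_i$ with $Q\in\mathbb R^{(d+1)\times K}$. The outcomes are
$$y_{t,i}=\mu_{t,i}+\epsilon_{t,i},\qquad \mu_{t,i}=f_i(t/T),$$
with independent $N(0,1)$ noise. We call $(t,i)$ an *entry* and $\mu_{t,i}$ its *value*.

In cycle $t$, a possibly randomized policy uses its past observations to choose a set $S_t$ of units, and observes their outcomes. It knows $N,M,T,d,K$ and must satisfy $\sum_t|S_t|\le B:=MT$. Its regret is
$$R(T)=(\text{sum of the }B\text{ largest values})-\mathbb E\sum_t\sum_{i\in S_t}\mu_{t,i}.$$
Let $R_K^*$ be the minimax regret over populations with at most $K$ canonical models.

Write $\rho=M/N$ and $L=\ln(3NT)$. Positive constants $c,C,C_1,\dots$ depend only on $d$. Define $h_1,h_2>0$ by
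$$h_1^{2d+1}\max(h_1,\rho)^{2}\,T=1,\qquad h_2^{2d+1}\max(h_2,\rho)^{2-1/d}\,T=N/M^2,\tag{1}$$
and put $h=\max(h_1,h_2)$. Note that $T^{-1/(2d+1)}\le h_1\le1$.

### 3.2. Opportunity Costs

Order the entries by cycle and then by unit. Let $q_t(b)$ be the $b$th largest value in cycles $t,\dots,T$. Here and below, the $b$th largest value is taken to be $1$ if $b\le0$, and $0$ if there are fewer than $b$ entries. Let $b_t$ be the budget left at the start of cycle $t$.

If budget $b$ remains when entry $(t,i)$ is reached, its *opportunity cost* $\theta_{t,i}$ is the $b$th largest value among later entries. Since a cycle has $N$ entries,
$$q_t(b_t+N)\le\theta_{t,i}\le q_t(b_t-N).\tag{2}$$
The *loss* of a visit is $(\theta_{t,i}-\mu_{t,i})_+$, and the loss of a skip is $(\mu_{t,i}-\theta_{t,i})_+$. Appendix B shows that the regret equals the expected total loss.

### 3.3. Panel Pricing for Health Monitoring

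Let $t_0=2\lceil C_1LhT\rceil$ and $t_j=2^jt_0$. We assume $t_0<T$ and $N\le B$, since otherwise every policy satisfies Theorem 1 below. For each $j\ge0$ with $t_j<T$, *epoch* $j$ consists of the cycles in $(t_j,\min(2t_j,T)]$. Table 1 lists its parameters.

**Table 1. Parameters of epoch $j$.**

| Notation | Definition | Description |
|---|---|---|
| $s_j$ | $t_j/T$ | Elapsed fraction of the horizon |
| $w_j$ | $\max(s_j,\rho)^{1/d}$ | Coarse forecast accuracy |
| $\varepsilon_j$ | $h\max(1,\rho/s_j)$ | Fine forecast accuracy |
| $r_j$ | $\lceil2^{-j}B\rceil+N$ | Tolerated counting error |
| $a_j$ | $C_2L^24^j/M$ | Panel sampling intensity |

From $s_j\ge2^jh$, $d\ge2$ and (1), we have
$$\frac1T\le\varepsilon_j\le w_j^d,\qquad s_j\le w_j\le1,\qquad s_j^{-2d}\varepsilon_j^{-2}\le4^{-j}hT\min\Big\{1,\frac{M^2}{Nw_j}\Big\}.\tag{3}$$
Each epoch has its own panel, which is measured before the epoch begins. We suppress $j$ in the panel's notation.

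**Step-1: Define forecasts at several accuracies.** Let $e_l=2^{-l}w_j$ for $0\le l\le m$, where $m$ is the largest index with $e_m\ge\varepsilon_j$. Level $0$ uses the window $(0,t_j/2]$, and higher levels use $(t_j/2,t_j]$. Level $l$ fits a polynomial of degree at most $d$ by least squares to
$$k_l=\lceil C_1Ls_j^{-2d}e_l^{-2}\rceil$$
outcomes, taken every $\lfloor t_j/(2k_l)\rfloor$ cycles from the start of its window. By (3), $k_l\le t_j/2$.

Subtract $e_l/2$ from the level-$l$ fit. Let $g_{i,l}$ be the pointwise maximum of these lowered fits over levels $0,\dots,l$. For the analysis, $g_{i,l}$ is defined from the outcomes $y_{t,i}$ whether or not they are observed.

**Step-2: Sample a panel and estimate counts.** Let $\gamma_i=\max g_{i,0}-\min g_{i,0}$ on $[0,1]$, and set
$$\omega_{i,l}=\begin{cases}1,&l=0\text{ or }\gamma_i\le2w_j,\\(e_l/\gamma_i)^{1/d},&\text{otherwise,}\end{cases}\qquad\alpha_{i,l}=\min(1,a_j\omega_{i,l}).$$
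Draw independent uniform variables $\xi_i\in[0,1]$. Schedule the level-$l$ visits to unit $i$ if $\xi_i\le\alpha_{i,l}$. These events are nested in $l$, so $\gamma_i$ is known whenever it is needed.

Let $F_{i,l}(t,x)$ count the cycles $u\in[t,T]$ with $g_{i,l}(u/T)\ge x$, and put $F_{i,-1}=0$. For $n\in\{0,m\}$, define
$$\widehat F^n(t,x)=\sum_i\sum_{l=0}^n\frac{\mathbf 1\{\xi_i\le\alpha_{i,l}\}}{\alpha_{i,l}}\big(F_{i,l}(t,x)-F_{i,l-1}(t,x)\big).\tag{4}$$
Every term is nonnegative. Let $\hat q^n_t(b)$ be the largest $x\in\{0,1/T,\dots,1\}$ with $\widehat F^n(t,x)\ge b$, or $0$ if there is none.

**Step-3: Cancel visits to units that are always far below the price.** For $t\in(t_j/2,t_j]$, let
$$X_t=\hat q^0_t(b_t-2r_j)-440d^2w_j.$$
Cancel this panel's visit to unit $i$ in cycle $t$ if $\max g_{i,0}+w_j<X_t$. Delete from $\widehat F^m$ the terms with $l\ge1$ of every unit that has a cancelled visit. Let $\tilde q_t$ be the resulting quantile estimate. It is computable by the end of cycle $t_j$, and $\hat q_t^0\le\tilde q_t\le\hat q_t^m$.

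**Step-4: Compare an upper confidence bound with a midpoint price.** In epoch $j$, the price is
$$\pi_t=\tfrac12\big[\tilde q_t(b_t-5r_j)+\tilde q_t(b_t+2r_j)\big].$$
Let $\hat\beta_{t,i}$ be the ridge estimate, with penalty $1$, from all earlier visits to unit $i$. Let $\Lambda_{t,i}$ be its regularized Gram matrix, and put
$$U_{t,i}=\min\big\{1,\ \phi(t/T)^\top\hat\beta_{t,i}+C_3\sqrt L\,\|\phi(t/T)\|_{\Lambda_{t,i}^{-1}}\big\}.$$

> **Algorithm 1 (Panel Pricing).** Process the entries in order until the budget is exhausted. Visit $(t,i)$ if some panel has an uncancelled visit scheduled there, or if $t>t_0$ and $U_{t,i}\ge\pi_t$. Otherwise skip it.

**Lemma 1.** *For sufficiently large $C_1,C_2,C_3$, the following hold together, for all panels, with probability at least $1-1/B$.*

*(a) $f_i-e_l\le g_{i,l}\le f_i$ on $[0,1]$ for all $i,l$.*

*(b) $q_t(b+r_j)-2e_n\le\hat q^n_t(b)\le q_t(b-r_j)$ for $n\in\{0,m\}$, all $t$, and all integers $b\le5B$.*

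*(c) $U_{t,i}\ge\mu_{t,i}$ for all entries, and $\sum_t\sum_{i\in S_t}(U_{t,i}-\mu_{t,i})\le CL\sqrt{NB}$.*

We impose no margin condition, so a small counting error can move a quantile a long way. The price therefore need not be close to the opportunity cost. The next proposition gives the weaker property that we need.

**Proposition 1.** *On the event of Lemma 1, let $(t,i)$ be an entry of epoch $j$ reached with positive budget. Put $G=q_t(b_t+3r_j)$ and $H=q_t(b_t-6r_j)$. Then*
$$G+\tfrac14(\theta_{t,i}-G)-4\varepsilon_j\ \le\ \pi_t\ \le\ \tfrac12(\theta_{t,i}+H).$$

Up to estimation error, a costly mistake must thus involve a value deep inside $(G,H)$. A polynomial stays near such a value for many cycles, while the interval contains only $O(r_j)$ entries. This limits the total cost of the mistakes. The proofs are in Appendices A and B.

### 3.4. Regret Analysis

The following results hold under the assumptions of Section 3.1.

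**Theorem 1.** *For populations of any rank, Algorithm 1 satisfies*
$$R(T)\le C\big(L\sqrt{NB}+L^4Bh\big).$$

**Theorem 2.**

*(a) $R_1^*\ge c\min(B,\sqrt{NB})$ and $R_1^*\ge cB^{2d/(2d+1)}$.*

*(b) $R_2^*\ge cL^{-6}Bh_1$.*

*(c) If $h_2>h_1$, then $R_3^*\ge cB\min(h_2,1)$.*

The minimax regret is nondecreasing in $K$ and at most $B$. Also, (1) gives $h_2\le h_1$ when $M^2\ge N$. The two theorems therefore yield our main result.

**Corollary 1.** *Let $\Psi=\min\{B,\ \sqrt{NB}+Bh_1+Bh_2\}$. If $K\ge3$, or if $K=2$ and $M\ge\sqrt N$, then*
$$cL^{-6}\,\Psi\le R_K^*\le CL^4\,\Psi.$$

Solving (1) gives
$$h_1=\min\Big\{T^{-\frac1{2d+3}},\ (\rho^2T)^{-\frac1{2d+1}}\Big\},\qquad h_2=\min\Big\{(M\rho T)^{-\frac1{2d+3-1/d}},\ (M\rho^{3-1/d}T)^{-\frac1{2d+1}}\Big\}.$$
Table 2 shows that each of the five resulting terms is needed.

**Table 2. Minimax regret for $d=2$ and $K=3$, up to logarithms.**

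| Example regime | Regret |
|---|---|
| $N=T^2,\ M=T^{9/8}$ | $\sqrt{MNT}$ |
| $N=T,\ M=T^{1/2}$ | $MT^{6/7}$ |
| $M=N/3$ | $M^{3/5}N^{2/5}T^{4/5}$ |
| $N=T^{1/2},\ M=1$ | $M^{9/13}N^{2/13}T^{11/13}$ |
| $N=T^{1/10},\ M=1$ | $M^{3/10}N^{1/2}T^{4/5}$ |

Under a fixed capacity, choosing the $M$ largest $U_{t,i}$ has regret $O(L\sqrt{MNT})$ against the fixed-capacity benchmark, by the standard argument behind Lemma 1(c). The terms $Bh_1$ and $Bh_2$ are thus caused by pooling. They are not an argument against pooling, because the pooled benchmark can be better by $\Omega(MT)$.

## 4. Hard Populations

Both main constructions contain a known group whose severity starts at $1/2$ and declines linearly. The policy must decide whether to spend on this group during the first $\tau$ cycles. The answer depends on whether a late-onset group eventually supplies enough values above $1/2+\Delta$, where $\Delta$ is roughly $\max(\tau/T,\rho)$. A wrong answer costs about $M\tau$. We give the intuition here and the proofs in Appendix D.

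**Two canonical models.** The late trends are multiples of $s^d$. A change of $\Delta$ in one coefficient is undetectable while $\Delta^2\tau(\tau/T)^{2d}\lesssim1$, which gives $h_1$. Moment matching prevents the policy from detecting the change by combining units. For sufficiently large $N$ and $T\ge CL^4$, this bound holds even if $Q$ is known and all $N$ outcomes are revealed for free after each cycle.

**Three canonical models.** The late trends rise from $0$ to a flat peak shaped like $-(1-s)^d$. Raising a peak by order $\Delta$ creates about $\Delta^{1/d}T$ valuable entries. Hence $M\Delta^{-1/d}$ hidden units suffice to change the optimal plan. Each early visit spent searching for them costs a constant, which gives $h_2$.

## 5. Conclusion

For polynomial trends of fixed degree $d\ge2$, with $K\ge3$ and $M\le N/2$, we have determined the minimax regret of pooled monitoring up to logarithms. No extension of CL-UCB can retain a $\sqrt T\ln T$ guarantee uniformly over this model.

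Several cases remain open: linear trends, $M>N/2$, and the dependence on $N$ and $M$ when $K=1$, or when $K=2$ and $M<\sqrt N$. We have not optimized the logarithms or the dependence on $d$.

## References

Abbasi-Yadkori Y, Pál D, Szepesvári C (2011) Improved algorithms for linear stochastic bandits. *NeurIPS*.

Amichay O, Mansour Y (2025) Rising rested MAB with linear drift. arXiv:2501.04403.

Badanidiyuru A, Kleinberg R, Slivkins A (2013) Bandits with knapsacks. *FOCS*.

Borwein P, Erdélyi T (1995) *Polynomials and Polynomial Inequalities*. Springer.

Braverman M, Liu J, Mao J, Schneider J, Xue E (2025) A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796.

Cai TT, Low MG (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Feng Y, Jiang J, Wang Y (2026) Non-stationary online resource allocation: Learning from a single sample. arXiv:2602.18114.

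Giles MB (2008) Multilevel Monte Carlo path simulation. *Oper. Res.* 56.

Immorlica N, Sankararaman KA, Schapire R, Slivkins A (2019) Adversarial bandits with knapsacks. *FOCS*.

Kosolwattana T, Wang H, Lin Y (2023) Online modeling and monitoring for dependent dynamic processes under resource constraints. arXiv:2307.14208.

Lepski O, Nemirovski A, Spokoiny V (1999) On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Liu S, Jiang J, Li X (2022) Non-stationary bandits with knapsacks. arXiv:2205.12427.

Lyu L, Cheung WC (2023) Online resource allocation: Bandits feedback and advice on time-varying demands. arXiv:2302.04182.

Rhee CH, Glynn PW (2015) Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.

Stradi FE, Castiglioni M, Marchesi A, Gatti N, Kroer C (2025) No-regret learning under adversarial resource constraints: A spending plan is all you need! arXiv:2506.13244.

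Vera A, Banerjee S (2021) The Bayesian prophet: A low-regret framework for online decision making. *Management Sci.* 67.

## Appendix A. Proof of Lemma 1

We use two classical facts about polynomials $P$ of degree at most $d$ (Borwein and Erdélyi 1995).

- *Markov's inequality:* if $0\le P\le1$ on $[0,1]$, then $|P'|\le d^2$ there.
- *Remez's inequality:* for $E\subseteq[0,1]$ of measure $|E|>0$, we have $\sup_{[0,1]}|P|\le(4/|E|)^d\sup_E|P|$.

**(a)** The matrices $\Gamma_k=k^{-1}\sum_{\nu=1}^k\phi(\nu/k)\phi(\nu/k)^\top$ are positive definite for $k\ge d+1$ and converge to the Hilbert matrix. Their eigenvalues are therefore at least some $c>0$.

Take $C_1\ge d+1$, and rescale time affinely so that the $k=k_l$ design points become $1/k,\dots,1$. Since $k\lfloor t_j/(2k)\rfloor\ge t_j/4$, the whole horizon maps into $\{|v|\le4/s_j\}$. The error of the fit is $\phi(v)^\top\zeta$, with $\zeta\sim N(0,(k\Gamma_k)^{-1})$. With probability at least $1-e^{-10L}$, it is everywhere at most $Cs_j^{-d}\sqrt{L/k}$ in absolute value. This is at most $e_l/2$ for large $C_1$. A union bound over $i,j,l$ proves (a).

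**(b)** Condition on an outcome array for which (a) holds, so that only the $\xi_i$ are random. We first show that
$$F_{i,l}(t,x)-F_{i,l-1}(t,x)\le(8+2d)\,\omega_{i,l}T.\tag{5}$$
This is immediate if $l=0$ or $\gamma_i\le2w_j$. Otherwise $f_i$ has oscillation at least $\gamma_i/2$, so $P=f_i-x-e_l$ satisfies $\sup_{[0,1]}|P|\ge\gamma_i/4$.

Each cycle $u$ counted on the left of (5) has $|P(u/T)|\le e_l$. By Remez's inequality, the set $\{|P|\le e_l\}\cap[0,1]$ has measure at most $8\omega_{i,l}$. It consists of at most $d$ intervals, so it contains at most $8\omega_{i,l}T+d$ grid points. Finally, $\omega_{i,l}T\ge1/2$, because $e_l\ge1/T$ and $\gamma_i\le2$. This proves (5).

Terms of (4) with $\alpha_{i,l}=1$ are nonnegative constants. Grouped by unit, the other terms are independent and lie in $[0,Y]$, where $Y=(m+1)(8+2d)T/a_j$. Let $F(t,x)$ count the values at least $x$ in cycles $t,\dots,T$. The mean $\nu$ of $\widehat F^n(t,x)$ satisfies
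$$F(t,x+e_n)\le\nu\le F(t,x).$$

Write $r=r_j\le2B$ and let $1\le b\le5B$. The Chernoff–Bernstein bounds for nonnegative summands give $\widehat F^n\ge b$ when $\nu\ge b+r$, and $\widehat F^n<b$ when $\nu\le b-r$. Each fails with probability at most
$$\exp\Big(-\frac{r^2}{2Y(b+r)}\Big)\le\exp\Big(-\frac{4^{-j}B}{14Y}\Big)\le e^{-10L}$$
for large $C_2$, since $m\le CL$. Take a union bound over $j,n,t,b$ and the grid of levels $x$.

If $b>r$ and $x>q_t(b-r)$, then $\nu\le b-r$. This gives the upper inequality in (b), which is trivial for $b\le r$. If $q_t(b+r)>2e_n$, choose a grid point $x\in[q_t(b+r)-2e_n,\ q_t(b+r)-e_n]$. Then $\nu\ge b+r$, which gives the lower inequality. That inequality is trivial if $q_t(b+r)\le2e_n$. For $b\le0$, both inequalities hold because $\hat q_t^n(b)=1$.

**(c)** Let $p=d+1$. We have $\|\phi\|^2\le p$ on $[0,1]$, and $\|\beta_i\|\le C$ by equivalence of norms. Theorem 2 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\eta$, for all $t$,
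$$\|\hat\beta_{t,i}-\beta_i\|_{\Lambda_{t,i}}\le\sqrt{p\ln((1+pT)/\eta)}+\|\beta_i\|.$$
Take $\eta=e^{-10L}$ and a union bound over units. For large $C_3$,
$$0\le U_{t,i}-\mu_{t,i}\le C\sqrt L\min\{1,\|\phi(t/T)\|_{\Lambda_{t,i}^{-1}}\}.$$
By their Lemma 11, the squares of these minima sum to at most $2p\ln(1+T)$ over the visits to one unit. Cauchy–Schwarz over at most $B$ visits proves (c). All the failure probabilities above sum to less than $1/B$. ∎

## Appendix B. Proof of Proposition 1

**Loss identity.** For an entry $e$, let $V_e(b)$ be the sum of the $b$ largest values from $e$ onward, with $V_e(b)=b$ for $b\le0$. Let $e^+$ be the next position, and put $\theta_e(b)=V_{e^+}(b)-V_{e^+}(b-1)$. This function is nonincreasing in $b$ and equals the opportunity cost at the actual remaining budget. For every integer $b$,
$$V_e(b)=V_{e^+}(b)+(\mu_e-\theta_e(b))_+=\mu_e+V_{e^+}(b-1)+(\theta_e(b)-\mu_e)_+.\tag{6}$$
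Telescoping (6) shows that the regret is the expected total loss. No loss occurs once the budget is exhausted, because $\theta_e(0)=1$.

**Lemma 2.** *Suppose that an open interval $I$ contains the values of at most $n$ entries in cycles $t,\dots,T$. Suppose that some units satisfy $[\mu_{t,i}-x_i/6,\ \mu_{t,i}+x_i/6]\subset I$, with $0<x_i\le1$. Then, summing over these units, $\sum_ix_i\le6d^2n/(T-t+1)$.*

*Proof.* By Markov's inequality, unit $i$ stays in $I$ for at least
$$\min\{T-t+1,\ x_iT/(6d^2)\}\ge x_i(T-t+1)/(6d^2)$$
cycles, starting with cycle $t$. Sum over the units. ∎

Work on the event of Lemma 1. Abbreviate $r=r_j$, $w=w_j$, $\theta=\theta_{t,i}$ and $\mu=\mu_{t,i}$. By (2), $G\le\theta\le H$. The interval $(G,H)$ contains at most $9r$ values from cycles $t,\dots,T$.

**Upper inequality.** Lemma 1(b) gives $\tilde q_t(b_t-5r)\le H$ and $\tilde q_t(b_t+2r)\le q_t(b_t+r)\le\theta$. Hence $\pi_t\le(\theta+H)/2$.

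**Losses from skips.** A skip with loss $x=\mu-\theta>0$ has $\mu\le U_{t,i}<\pi_t$. Thus $\mu+x<H$ and $\mu-x\ge G$. Lemma 2 gives
$$\text{total loss of the skips in cycle }t\ \le\ \frac{54d^2\,r(t)}{T-t+1},\tag{7}$$
where $r(t)=r_j$ in epoch $j$. For $t\le t_0$, put $r(t)=r_0=B+N$. Then (7) also holds, by Lemma 2 with $I=(q_t(b_t+N),\infty)$.

**Quantiles fall slowly.** Put $H'=q_t(b_t-4r)$, so that $H'\ge\theta$. We claim that, for every $t'\in(t_j/2,t_j]$,
$$H'\ge q_{t'}(b_{t'}-3r)-432d^2s_j.\tag{8}$$
This is trivial if $s_j>1/4$. Otherwise, follow $\Phi=V_e(b-3r)-V_e(b-4r)$ along the entries, where $b$ is the remaining budget. At the start of any cycle $u$,
$$r\,q_u(b_u-3r)\le\Phi\le r\,q_u(b_u-4r).$$
By (6) and the monotonicity of $\theta_e$, a visit cannot decrease $\Phi$, and a skip decreases it by at most the loss of that skip.

Fewer than $2t_j$ cycles separate $t'$ from $t$. Each such cycle $u$ has $u\le T/2$ and $r(u)\le2r$. By (7), $\Phi$ falls by at most $432d^2rs_j$, which proves (8).

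**Lower inequality.** Let $X=\max_{t'}X_{t'}$ over $(t_j/2,t_j]$. A unit with a cancelled visit has $\max f_i<X$, so it contributes nothing to (4) at levels $x\ge X$. Consequently,
$$\tilde q_t(b)=\hat q^m_t(b)\quad\text{whenever }\hat q_t^m(b)\ge X.\tag{9}$$
Lemma 1(b), (8) and $s_j\le w$ give $H'\ge X+6w$. Thus $\hat q_t^m(b_t-5r)\ge H'-2e_m\ge X$, and (9) yields
$$\tilde q_t(b_t-5r)\ge H'-2e_m.$$

For the other quantile in the price, there are two cases.

- If $\hat q_t^m(b_t+2r)\ge X$, then $\tilde q_t(b_t+2r)\ge G-2e_m$ by (9).
- Otherwise $G<X+2e_m\le X+2w$, so $H'-G\ge4w$. The coarse estimate then gives $\tilde q_t(b_t+2r)\ge G-2w\ge G-(H'-G)/2$.

In both cases, $\pi_t\ge G+(H'-G)/4-2e_m$. Since $H'\ge\theta$ and $e_m<2\varepsilon_j$, the proposition follows. ∎

## Appendix C. Proof of Theorem 1

Failure of the event in Lemma 1 contributes at most $1$ to the regret. On that event, we bound the losses of each kind of decision.

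**Skips and visits triggered by the price.** Consider a visit with $U_{t,i}\ge\pi_t$ and loss $x=\theta-\mu>0$. Put $W=U_{t,i}-\mu$. Proposition 1 gives
$$3(\mu-G)\ge x-16\varepsilon_j-4W.$$
If $x>32\varepsilon_j+8W$, then $\mu-G>x/6$ and $H-\mu\ge x$. By Lemma 2, the total loss of such visits in cycle $t$ obeys the same bound as (7).

Now $r(t)\le2Bt_0/t+N+1$ and $\sum_t[t(T-t+1)]^{-1}\le CL/T$. These visits and all skips therefore lose at most
$$CL(Mt_0+N)\le C\big(L^2Bh+L\sqrt{NB}\big).$$

Every other visit triggered by the price loses at most $32\varepsilon_j+8W$. Epoch $j$ has at most $\min(B,Nt_j)$ visits, and $\varepsilon_j\min(B,Nt_j)=Bh$. There are at most $CL$ epochs. By Lemma 1(c), these losses total at most $CL(Bh+\sqrt{NB})$.

**Panel visits.** Fix the panel of epoch $j$. Level $0$ includes at most $a_jN$ units in expectation, and each visit loses at most $1$. By (3), $w_j^{-2}\le w_j\varepsilon_j^{-2}$. The expected loss at this level is thus at most
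$$Ca_jNL\,w_j\,s_j^{-2d}\varepsilon_j^{-2}.\tag{10}$$

At an uncancelled visit of level $l\ge1$, we have $\mu\ge\min g_{i,0}\ge X_t-w_j-\gamma_i$. By (2) and Lemma 1(b),
$$\theta\le q_t(b_t-r_j)\le X_t+(440d^2+2)w_j.$$
The loss is therefore at most $C(w_j+\gamma_i)$. Given outcomes satisfying Lemma 1(a), this bound does not depend on the $\xi_i$, and the visit is scheduled with probability at most $a_j\omega_{i,l}$. The definition of $\omega_{i,l}$ and $\gamma_i\le2$ give
$$\omega_{i,l}(w_j+\gamma_i)\le C(w_j+e_l^{1/d}).$$
Hence the expected loss at level $l$ is at most $Ca_jNLs_j^{-2d}(w_j+e_l^{1/d})e_l^{-2}$. Both terms grow geometrically in $l$. Since $e_m\ge\varepsilon_j$ and $\varepsilon_j^{1/d}\le w_j$, the sum over levels is again bounded by (10).

By (3) and the definition of $a_j$, expression (10) is at most $CL^3Bh$. Summing over the epochs completes the proof. ∎

## Appendix D. Proof of Theorem 2

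Let $\lambda$ denote the $B$th largest value of a population. In each construction, unspecified units have trend $0$.

**Lemma 3.** *Fix a policy, two priors, a number $\Delta>0$ and a set $E$ of entries in cycles $1,\dots,\tau$. Suppose that:*

1. *under prior 0, all values in $E$ are at least $\lambda+\Delta$;*
2. *under prior 1, with probability at least $7/8$, all values in $E$ are at most $\lambda-\Delta$;*
3. *the two laws of the decisions in cycles $1,\dots,\tau$ are within total variation $1/2$.*

*Then the average regret under one of the priors is at least $\Delta|E|/6$.*

*Proof.* The benchmark equals $\lambda B+\sum_e(\mu_e-\lambda)_+$. Since $\lambda\ge0$ and at most $B$ entries are visited, the shortfall of any run is at least
$$\sum_{e\text{ skipped}}(\mu_e-\lambda)_++\sum_{e\text{ visited}}(\lambda-\mu_e)_+.\tag{11}$$
Let $Z$ be the visited fraction of $E$. The two average regrets sum to at least
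$$\Delta|E|\,(1-\mathbb E_0Z+\mathbb E_1Z-1/8)\ge3\Delta|E|/8.\qquad∎$$

### D.1. One Canonical Model

The first bound in (a) adapts the usual change-of-measure argument to a pooled budget. Let $\delta=\min\{1/2,(3\rho T)^{-1/2}\}$. A uniformly random set of $M$ good units has constant trend $1/2+\delta$. The other units are bad and have trend $1/2$.

Choose a good unit $I$ and a bad unit $I'$ uniformly. Let $\mathbb P$ be the resulting law, and let $\mathbb P'$ be the law with their trends exchanged. Let $n_i$ count the visits to unit $i$, and write $\mathbb En_I=(1-x)T$. The regret is at least $\delta xB$. By symmetry,
$$\mathbb E'n_I=\mathbb En_{I'}\le xB/(N-M)\le2x\rho T.$$
Hence $\mathbb P'(n_I\ge\rho T)\le2x$. Since $n_I\le T$ and $\rho\le1/2$, also $\mathbb P(n_I<\rho T)\le2x$.

Stop the history when the $\lceil\rho T\rceil$th visit to $I$ is chosen, before that cycle's outcomes are seen, or at the horizon. The Kullback–Leibler divergence of the stopped laws is at most $\frac{\delta^2}2(\rho T+\mathbb En_{I'})\le1/2$. Pinsker's inequality gives $1-4x\le1/2$. Therefore
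$$R_1^*\ge\delta B/8\ge c\min(B,\sqrt{NB})\ge cM.\tag{12}$$

For the second bound, give $2M$ units the trend $(1-s^d)/2$ under prior 0 and $(1+s^d)/2$ under prior 1. Then $\lambda\le1/2-2^{-d-1}$ and $\lambda\ge1/2+2^{-d-1}$, respectively. Let $\tau=\lfloor TB^{-1/(2d+1)}/4\rfloor$, and let $E$ contain the first $\tau$ entries of these units.

The first two conditions of Lemma 3 hold with $\Delta=2^{-d-2}$. The mean outcome vectors through cycle $\tau$ have squared distance at most $2M\tau(\tau/T)^{2d}\le1$, so the third holds too. Together with (12), this gives $R_1^*\ge cM(\tau+1)\ge cB^{2d/(2d+1)}$.

If $N$ is bounded by a constant depending on $d$, then $h_1,h_2\le CT^{-1/(2d+1)}$. In that case (b) and (c) follow from (a), so we may assume that $N$ is sufficiently large.

### D.2. Two Canonical Models

Let $J=\lceil\log_2N\rceil+8$ and $D=80dJ^3$, and assume $N\ge D$. Set
$$M'=\max\{1,\lfloor M/D\rfloor\},\quad\Delta=\max\Big\{\frac{h_1}{8J^2},\frac{10dJM'}N\Big\},\quad A=2J^2\Delta,\quad\tau=\lfloor h_1T/D\rfloor.$$
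Then $\Delta\le1/(8J^2)$, $A\le\min\{1/4,\ D\max(h_1,\rho)\}$ and $\tau/T\le\Delta$. If $\tau=0$, then $Bh_1<MD$ and (12) proves (b). Assume $\tau\ge1$.

The population has three groups, with total size at most $N$:

- $M-M'$ *severe* units have trend $1-s/4$.
- $n=\lfloor M'/(16\Delta)\rfloor$ *early* units have trend $1/2-s/8$. Here $M'/(32\Delta)\le n\le N/4$.
- $\lfloor N/4\rfloor$ *late* units have trends $[1/2+2\Delta-A(1-\cos\vartheta_i)]\,s^d$.

All trends are $[0,1]$-valued and lie in the span of $1-s/4$ and $s^d$. The angles $\vartheta_i$ are independent. Modulo $2\pi$, they are uniform on the odd multiples of $\pi/J$ under prior 0, and on the even multiples under prior 1. Let $E$ contain the first $\tau$ entries of the early units. Their values lie in $[1/2-\Delta,1/2]$.

**Prior 0.** Since $1-\cos(\pi/J)\ge2/J^2$, no late value exceeds $1/2-2\Delta$. Each early unit exceeds this level in fewer than $16\Delta T$ cycles. Fewer than $B$ values exceed it in total, so $\lambda\le1/2-2\Delta$.

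**Prior 1.** The number of late units with $\vartheta_i=0$ is binomial, with mean at least $N/(5J)\ge32$. By Chebyshev's inequality, it is at least $N/(10J)$ with probability at least $7/8$. Each such unit has value at least $1/2+\Delta$ for $s\ge1-\Delta/d$, and hence in at least $\Delta T/d$ cycles. These units supply at least $M'T$ such entries. Counting the severe units as well gives $\lambda\ge1/2+\Delta$.

**Indistinguishability.** After its known part is subtracted, the first $\tau$ outcomes of a late unit reduce to the sufficient statistic $N(\eta\cos\vartheta_i,1)$, where
$$\eta^2=A^2\sum_{t\le\tau}(t/T)^{2d}\le D^2\max(h_1,\rho)^2\,T(h_1/D)^{2d+1}\le1.$$
For $k<J$, the average of $\cos^k\vartheta$ over a regular $J$-gon does not depend on the polygon's rotation. The first $J-1$ moments of $\eta\cos\vartheta_i$ therefore agree under the two priors.

Let $p_0,p_1$ be the two densities of the statistic, and let $\varphi$ be the standard normal density. Expand $e^{xz-x^2/2}=\sum_kx^k\mathrm{He}_k(z)/k!$ in Hermite polynomials. Cauchy–Schwarz and orthogonality give
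$$\Big(\int|p_0-p_1|\Big)^2\le\int\frac{(p_0-p_1)^2}{\varphi}\le\sum_{k\ge J}\frac4{k!}\le\frac8{J!}\le8\cdot4^{-J},$$
where the last step uses $J\ge9$. Summing over the independent late units, the laws of *all* outcomes through cycle $\tau$ are within total variation $\sqrt2N2^{-J}<1/2$.

Lemma 3 now gives
$$R_2^*\ge\Delta n\tau/6\ge M'\tau/192\ge Bh_1/(768D^2).$$
Since $D\le CL^3$, this proves (b). The argument allows the policy to know both canonical models and to see every outcome. Also, $T\ge CL^4$ ensures $\tau\ge1$, because $h_1T\ge T^{4/5}$. This proves the claim about free observations in Section 4.

### D.3. Three Canonical Models

Suppose $h_2>h_1$. Then $M^2<N$, so $\rho<N^{-1/2}$. Put $\kappa=(8d)^{-d}$. For large $N$, we have $\rho\le\kappa$. If $h_2>1$, then $N>B$ and (12) proves (c). Otherwise set
$$\Delta=\max(\kappa h_2,\rho)\le\kappa,\qquad v=\Delta^{1/d}\le\frac1{8d},\qquad\tau=\lfloor\kappa h_2T\rfloor\le\Delta T.$$
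If $\tau=0$, then (12) again suffices, so assume $\tau\ge1$.

Take $n=\lfloor M/(16\Delta)\rfloor$ early units with trend $1/2-s/8$. Then $\max\{M,M/(32\Delta)\}\le n\le N/16$. Define $E$ as in D.2. Under prior 0, take also $\lceil N/2\rceil$ late units with trend
$$(1/2-2\Delta)\big(1-(1-s)^d\big).$$
Under prior 1, add $4\Delta s^d$ to the trends of a uniformly random set of $\lceil M/v\rceil$ late units. This is possible because $\lceil M/v\rceil\le2M/v\le2N\Delta/v\le N/8$. All trends are $[0,1]$-valued, and they span at most three dimensions.

**Thresholds.** Under prior 0, the count in D.2 gives $\lambda\le1/2-2\Delta$. Since $n\ge M$, also $\lambda\ge3/8$. Under prior 1, a modified unit at any $s\ge1-v$ has value at least
$$(1/2-2\Delta)(1-\Delta)+4\Delta(1-dv)\ge1/2+\Delta.$$
There are at least $(M/v)\,vT=B$ such entries, so $\lambda\ge1/2+\Delta$.

**Cost of searching.** If the regret under prior 0 exceeds $M\tau$, we are done. Suppose it does not. Through cycle $\tau$, late values under prior 0 are at most $d\Delta/2\le1/8$. Each visit to one of these entries adds at least $1/4$ to (11), so the expected number of such visits is at most $4M\tau$.

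A given late unit is modified with probability at most $4M/(Nv)$. Consider the divergence from the law of the first $\tau$ cycles under prior 0 to their law under a fixed modified set. By the chain rule and (1), its average over this set is at most
$$4M\tau\cdot\frac{4M}{Nv}\cdot\frac{(4\Delta)^2}2\Big(\frac\tau T\Big)^{2d}=128\,\frac{M^2T}N\,\Delta^{2-1/d}\Big(\frac\tau T\Big)^{2d+1}\le128\kappa^{2d+1}\le\frac12.$$
Convexity and Pinsker's inequality bound the total variation between the two laws in Lemma 3 by $1/2$. That lemma gives regret at least $\Delta n\tau/6\ge M\tau/192\ge cBh_2$, which proves (c). ∎
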